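# How Sparse Can Non-negative Contrastive Learning Be? A Sharp Square-Root Law for the Spectral Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative Contrastive Learning (NCL) is valued for its sparse features. Its existing theory, however, derives this sparsity from the assumption that each sample belongs to one or a few latent classes. In this paper, we determine how much sparsity is available without that assumption. We study the population spectral loss at width $k$ over unrestricted non-negative encoders. We ask how many active features per sample are needed to keep a fraction $r$ of the optimal decrease in loss. For every fixed $r$ with $(\sqrt5-1)/2<r<1$, the worst-case answer is $(1+o(1))\sqrt{rk}/(1-r)$. For every budget $s$, the worst-case fraction kept is $\Theta(\min\{1,s/\sqrt k\})$. The guarantees use randomized encoders, which can be made deterministic when two views rarely coincide. The scale $\sqrt k$ persists under the identifiability assumptions of NCL. In contrast, signed features and multi-modal NCL can require $\Omega(k)$ active features to keep a fixed fraction above one half.

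## 1 Introduction

Sparse representations are easier to inspect, store and search than dense ones. Wang et al. (2024) showed that contrastive learning (CL) produces them once its outputs are constrained to be non-negative. They also proved that the resulting method, NCL, has a one-hot optimum when each sample has one latent class and each class has its own coordinate. Later methods build on NCL and impose an explicit budget of active features (Wen et al., 2025; Guo et al., 2026). This raises a basic question: how far does the one-hot result extend to general data?

In this paper, we answer this question for the spectral loss on which the theory of NCL is built. Non-negativity does give a sparsity guarantee on every data distribution, but the guaranteed level is of order $\sqrt k$. We summarize our contributions below. Throughout, sparse encoders may be randomized; Proposition 1 gives conditions for removing the randomness.

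- We give a **distribution-free sparsifier** for non-negative encoders of width $k$. For $r\ge1/2$, it keeps a fraction $r$ of the decrease in loss with $\lceil\sqrt{rk}/(1-r)\rceil$ active features.
- We construct distributions on which **no encoder does asymptotically better, including the constant**, for every fixed $r\in(0.618\ldots,1)$. For all other budgets, we determine the worst case up to an absolute constant factor.
- We determine the trade-off up to constants under the **identifiability assumptions** of Wang et al., for budgets up to $k/128$. One-hot features lose a worst-case factor $\Theta(k^{1/3})$ there, and $\Theta(\sqrt k)$ in general.
- We show that the square-root law **fails for signed features and for multi-modal NCL**.

## 2 Background on Non-negative Contrastive Learning

An *instance* consists of a finite sample space $\mathcal X$ and finitely many latent classes $c$. Positive pairs follow
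$$\mathcal P(x,x_+)=\mathbb E_c\,\mathcal P(x|c)\mathcal P(x_+|c).$$
This is Assumption 1 of Wang et al. (2024), following Arora et al. (2019). Taking $c$ to be the natural sample covers any augmentation scheme that draws two views independently.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal P)$, and $|\cdot|$ for the Euclidean norm. The operator $(Ah)(x)=\mathbb E[h(x_+)|x]$ satisfies $0\preceq A\preceq I$. It has the same spectrum as the normalized co-occurrence matrix $\bar A_{xx'}=\mathcal P(x,x')/\sqrt{\mathcal P(x)\mathcal P(x')}$.

For an encoder $f:\mathcal X\to\mathbb R^k$, let
$$\mathrm{Al}(f)=\sum_j\langle f_j,Af_j\rangle,\qquad \Sigma_f=\mathbb E f(x)f(x)^\top .$$
The spectral contrastive loss (HaoChen et al., 2021) is
$$\mathcal L(f)=-2\,\mathbb E f(x)^\top f(x_+)+\mathbb E\big(f(x)^\top f(x^-)\big)^2=-2\,\mathrm{Al}(f)+\|\Sigma_f\|_F^2, \tag{1}$$
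where $x^-$ is independent of $x$. NCL minimizes it over $f\ge0$.

**The Gain of an Encoder.** We call $-\mathcal L(f)$ the *gain* of $f$. It is the decrease in loss from the zero encoder. If $F$ has rows $\sqrt{\mathcal P(x)}f(x)^\top$, the gain equals $\|\bar A\|_F^2-\|\bar A-FF^\top\|_F^2$, the part of $\bar A$ that the features explain. The best multiple of a nonzero $f$ has gain
$$\mathrm{Al}(f)^2/\|\Sigma_f\|_F^2. \tag{2}$$
Let $G_k$ be the largest gain of a non-negative encoder of width $k$. A constant feature gives $G_k\ge1$, and every NCL minimizer satisfies $\mathrm{Al}(f)=\|\Sigma_f\|_F^2=G_k$.

### 2.1 Limitations of the One-hot Analysis

Call an instance *identifiable* if it has exactly $k$ latent classes and each class $c$ has a sample with $\mathcal P(c|x)=1$. For such instances, Wang et al. (2024, Theorems 3 and 5) show that $\phi_c(x)=\mathcal P(c|x)/\sqrt{\mathcal P(c)}$ factorizes $\bar A$ exactly and is the unique minimizer up to permutation.

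Thus $\phi(x)$ is exactly as sparse as the posterior of $x$. This leaves open whether a sparse encoder can do nearly as well when posteriors are spread out. It also does not cover the case in which latent classes outnumber features.

## 3 Sparsifying Non-negative Features

A *randomized* encoder also takes a random seed, drawn independently for each view. Eq. (1) still holds, with $A$ first averaging over the seed. Randomization does not increase $G_k$, because averaging out the seed preserves $\mathrm{Al}$ and decreases $\Sigma_f$ in the semidefinite order.

**Definition 1 (Retained fraction).** An encoder is *$s$-sparse* if its output always has at most $s$ nonzero coordinates. Let $G_{k,s}$ be the supremum of the gain over randomized, non-negative, $s$-sparse encoders of width $k$. Define
$$\rho(k,s)=\inf_{\text{instances}}G_{k,s}/G_k .$$
Define $\rho_{\rm id}(k,s)$ in the same way over identifiable instances.

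**Select, Then Sample.** Given $f\ge0$ and a target $r\in(0,1)$, put $\beta=\min\{1,2r\}$.

1. Draw a set $T$ that contains each coordinate independently with probability $\beta$. All samples share this set. Let $f_T$ be $f$ with the other coordinates set to zero.
2. For each view $x$, draw $s$ independent indices with probabilities $f_T(x)/\|f_T(x)\|_1$. Let $n\in\mathbb N^k$ be their vector of counts.
3. Output $g=\sqrt{r/\beta}\,h$, where $h(x)=\|f_T(x)\|_1\,n/s$. If $f_T(x)=0$, output zero.

Step 2 is Maurey's empirical method (Pisier, 1981). The procedure needs no knowledge of the data distribution.

**Theorem 1.** *Let*
$$\tau(r)=\begin{cases}2r/\sqrt{1-r},&0<r\le1/2,\\ \sqrt r/(1-r),&1/2\le r<1.\end{cases}$$
*If $s\ge\tau(r)\sqrt k$, then $\mathbb E_T\,\mathcal L(g)\le r\,\mathcal L(f)$ for every instance and every $f\ge0$. In particular, $\rho(k,s)\ge r$.*

**Why Non-negativity Helps.** The sampling noise is governed by $\mathbb E\|f(x)\|_1^2$. For non-negative features this equals $\mathbf 1^\top\Sigma_f\mathbf 1$, which the negative-pair term of the loss already controls. For signed features, cancellation destroys this identity.

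**Removing the Randomness.** Let $\delta=\max_x\mathcal P(x_+=x\,|\,x)$. This quantity is tiny when each natural sample has many possible views.

**Proposition 1.** *If $s\ge\tau(r)\sqrt k$, some deterministic, non-negative, $s$-sparse encoder has gain at least $(r-k^{5/2}\sqrt\delta)\,G_k$. For $s=1$, restricting to deterministic encoders leaves $G_{k,1}$ unchanged on every instance.*

## 4 Theoretical Limits of Sparse Features

In Section 3, we showed that on the order of $\sqrt k$ active features suffice. We now prove matching lower bounds, which apply to all sparse encoders however they are obtained.

These bounds also hold with arbitrarily small $\delta$. Appending an independent uniform tag to each view reduces $\delta$, and an encoder of tagged views is a randomized encoder of the original views.

### 4.1 The Sharp Constant

Let $r_0=(\sqrt5-1)/2$. Our main result shows that Theorem 1 is asymptotically exact above $r_0$.

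**Theorem 2 (Square-root law).** *For every fixed $r\in(r_0,1)$,*
$$\lim_{k\to\infty}\rho\big(k,\lfloor\tau(r)\sqrt k\rfloor\big)=r .$$
*Consequently, the least $s$ with $\rho(k,s)\ge r$ is*
$$(1+o(1))\,\frac{\sqrt{rk}}{1-r}.$$
*The lower bound on $s$ holds even if only the average number of active features is constrained.*

The hard instance has $k$ independent concepts, each with a rare cue and a common cue. The rare cue of a concept appears with probability $1/k$, and its common cue with probability $(\log k)/\sqrt k$.

A good dense feature responds to both cues. The rare cue carries almost all of its second moment, while the common cue carries almost all of its mean. A sparse encoder cannot respond to all common cues in a view. It must give up alignment or concentrate the same mean on fewer samples, which raises the second moment. The proof bounds every such compromise, including features that mix concepts and budgets that are divided unevenly.

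### 4.2 General Budgets

A simpler instance gives the correct order for every budget.

**Theorem 3.** *For $k\ge16$ and $1\le s\le k$,*
$$\frac{s}{s+2\sqrt k}\le\rho(k,s)\le\frac{2(2+\sqrt s)^2}{\sqrt k}.$$
*Hence $\rho(k,s)=\Theta(\min\{1,s/\sqrt k\})$. One instance gives the upper bound for all $s$: it has $G_k\ge\sqrt k/2$ and $G_{k,s}\le(2+\sqrt s)^2$.*

### 4.3 Identifiable Instances

The instances above have more latent classes than features. The next theorem shows that the scale $\sqrt k$ remains when NCL recovers the latent classes exactly, although the cost of smaller budgets changes.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for $k\ge1024$, $1\le s\le k/128$ and $t=s/\sqrt k$,*
$$c_0\min\{t^{-1},t^{-2/3}\}\le\frac1{\rho_{\rm id}(k,s)}-1\le4\min\{t^{-1},t^{-2/3}\}.$$

Within this range of budgets, losing at most a small fraction $\varepsilon$ of the gain still takes $\Theta(\sqrt k/\varepsilon)$ active features in the worst case.

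## 5 Applications

**NCL versus Hard Clustering.** Non-negative features are pairwise orthogonal exactly when they are $1$-sparse. Orthogonality is the constraint under which Ding et al. (2005) relate symmetric non-negative matrix factorization (NMF) to clustering. Wang et al. (2024, Appendix A) use this relation to interpret NCL. Theorems 3 and 4, with Proposition 1, measure the cost of the constraint.

**Corollary 1.** *Every instance has a deterministic encoder with orthogonal non-negative features and gain at least $G_k/(2\sqrt k+1)$. For $k\ge16$, some instance has $G_k\ge\sqrt k/2$ while all such encoders have gain at most $9$. Over identifiable instances, the worst-case ratio between $G_k$ and the best orthogonal gain is $\Theta(k^{1/3})$.*

**Choosing an Activation Budget.** Theorem 1 is non-asymptotic. At the width $k=2048$ that Wang et al. use on ImageNet-100, the sparsifier keeps half of the gain with 64 active features and 90% with 430, on any distribution.

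## 6 Extension to Broader Scenarios

Theorem 1 uses non-negativity and an encoder shared by the two views. We now show that neither can be dropped. In multi-modal NCL (Wang et al., 2024, Appendix C), the similarity in Eq. (1) becomes $f_V(x)^\top f_L(y)$ for an image $x$ and a caption $y$. Negative pairs are drawn from the product of the marginals.

**Theorem 5.** *Let $1\le s\le k$.*

*(a) For $k\ge16$, there is an instance on which a signed encoder of width $k$ has gain $\sqrt k$, while every signed $s$-sparse encoder of that width has gain at most $8+6s/\sqrt k$.*

*(b) For even $k$, there is a multi-modal distribution with $k$ latent classes on which non-negative encoders of width $k$ have gain $2$. At that width, the gain is at most $1+\frac{8s}{k}\log\frac{4k}{s}$ whenever $f_V$ is $s$-sparse.*

In both cases, keeping a fixed fraction $r>1/2$ requires $s=\Omega(k)$.

## 7 Conclusion

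We determined how far the sparsity theory of NCL extends beyond one-hot latent classes. For the population spectral loss, the worst-case number of active features is of order $\sqrt k$, with an exact asymptotic constant when the retained fraction exceeds $r_0$. The exact constant for smaller fractions remains open. Our results concern the pretraining objective. They do not bound downstream accuracy or the InfoNCE loss, and they do not claim that training finds the sparse encoders.

## Appendix A. Related Work

The closest work is Wang et al. (2024), whose objective and data model we use. Their Theorem 4 gives $G_{k,1}=G_k$ for $k$ non-overlapping latent classes. To our knowledge, the worst-case trade-off between activation sparsity and the NCL objective has not been determined before.

**Relationship to Sparse Contrastive Methods.** Wen et al. (2025) and Guo et al. (2026) combine NCL with top-$s$ autoencoders. Qin et al. (2026) use non-negativity and a wide projection to sparsify CLIP. Cui et al. (2026) add learned gates and analyze how these suppress frequent features. Our question is complementary: what is the best loss attainable under a given budget?

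**Relationship to Orthogonal NMF.** Charikar and Hu (2021) approximate the residual of the best orthogonal factorization. Paul and Chen (2016) analyze the symmetric version in block models. Corollary 1 instead compares the orthogonal and non-orthogonal optima on worst-case co-occurrence matrices.

**Borrowed Techniques.** Besides Maurey's method, we use product noise operators and the standard fourth-moment argument for small-set expansion (Barak et al., 2012; O'Donnell, 2014). We also use the exponential-moment estimate of Bennett (1962). The distribution in Theorem 5(b) is modeled on the index problem of one-way communication (Kremer et al., 1999). The required estimates are proved below.

## Appendix B. Proofs

For a possibly randomized encoder $f$, write $\Sigma=\Sigma_f$, $\mu=\mathbb Ef$, $v_j=\operatorname{Var}f_j$ and $\pi_j=\Pr(f_j\ne0)$. Sparsity gives $\sum_j\pi_j\le s$. Since $\Sigma=\mu\mu^\top+\operatorname{Cov}f$ is a sum of positive semidefinite matrices,
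$$|\mu|^4+\sum_jv_j^2\le\|\Sigma\|_F^2,\qquad \operatorname{tr}\Sigma\le\sqrt k\,\|\Sigma\|_F. \tag{3}$$

### B.1 Proof of Theorem 1

Put $d^2=\sum_i\Sigma_{ii}^2$, $\sigma^2=\sum_{i\ne j}\Sigma_{ij}^2$ and $R_i=\sum_{j\ne i}\Sigma_{ij}$. By Cauchy–Schwarz, $|R|\le\sqrt k\,\sigma$.

For fixed $T$ and $x$, the multinomial moments give
$$\mathbb Eh=f_T,\qquad \mathbb Ehh^\top=\Big(1-\frac1s\Big)f_Tf_T^\top+\frac{\|f_T\|_1}{s}\operatorname{diag}(f_T).$$
Hence $\mathbb E_T\mathrm{Al}(h)=\beta\,\mathrm{Al}(f)$.

For distinct $i,j\in T$ we have $(\Sigma_h)_{ij}=(1-1/s)\Sigma_{ij}$. For $i\in T$, non-negativity gives
$$(\Sigma_h)_{ii}=\Sigma_{ii}+\frac1s\sum_{j\in T\setminus\{i\}}\Sigma_{ij}.$$
Conditioned on $i\in T$, this entry has mean $\Sigma_{ii}+\beta R_i/s$ and variance at most $\beta s^{-2}\sum_{j\ne i}\Sigma_{ij}^2$. Using $(1-1/s)^2+s^{-2}\le1$ and the triangle inequality, we obtain
$$\mathbb E_T\|\Sigma_h\|_F^2\le\beta^2\sigma^2+\beta\big(d+\beta|R|/s\big)^2. \tag{4}$$

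On both branches, $\tau=\tau(r)$ satisfies $\tau^2=r\beta^2/((\beta-r)(1-r))$. Expanding then verifies
$$\frac{d^2+\sigma^2}{r}-\sigma^2-\frac{(d+\beta\sigma/\tau)^2}{\beta}=\left(\sqrt{\frac{\beta-r}{r\beta}}\,d-\sqrt{\frac{1-r}{\beta}}\,\sigma\right)^2\ge0.$$
Since $|R|/s\le\sigma/\tau$, Eq. (4) gives $\mathbb E_T\|\Sigma_h\|_F^2\le\beta^2\|\Sigma\|_F^2/r$. Thus $\mathbb E_T\mathrm{Al}(g)=r\,\mathrm{Al}(f)$ and $\mathbb E_T\|\Sigma_g\|_F^2\le r\|\Sigma\|_F^2$, which proves the first claim. For the second, take $f$ optimal and fix the best $T$. ∎

### B.2 Proof of Proposition 1

Take an optimal $f$ and fix $T$ with $\mathcal L(g)\le-rG_k$. Draw one seed for each $x$ independently and freeze it. This gives a deterministic encoder $\hat g$, and convexity gives $\mathbb E\,\mathrm{Al}(\hat g)\ge\mathrm{Al}(g)$.

Freezing affects the expected negative-pair term only when $x^-=x$. Also $|g(x)|\le\|f(x)\|_1\le\sqrt k\,|f(x)|$. Therefore, with $B=FF^\top$,
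$$\mathbb E\|\Sigma_{\hat g}\|_F^2\le\|\Sigma_g\|_F^2+k^2\sum_xB_{xx}^2.$$

Stationarity under rescaling the single vector $f(x)$ gives $\sum_{x'}B_{xx'}(B_{xx'}-\bar A_{xx'})=0$. So each row of $B$ is no longer than the same row of $\bar A$, and
$$B_{xx}^2\le(\bar A^2)_{xx}\le\bar A_{xx}\le\delta .$$
Moreover, $\operatorname{tr}B\le\sqrt{kG_k}\le\sqrt k\,G_k$. The expected increase in loss is thus at most $k^{5/2}\sqrt\delta\,G_k$.

Now let $g$ be any randomized non-negative $1$-sparse encoder. Put $\alpha_j=\langle g_j,Ag_j\rangle$ and $w_j=\|g_j\|^2$. Its gain is $\sum_j(2\alpha_j-w_j^2)\le\sum_j\alpha_j^2/w_j^2$, with the convention $0/0=0$.

After freezing the seeds, rescaling each coordinate gives gain $\sum_j\hat\alpha_j^2/\hat w_j^2$. By Jensen's and Hölder's inequalities,
$$\sqrt{\alpha_j}\le\mathbb E\sqrt{\hat\alpha_j}\le\big(\mathbb E[\hat\alpha_j^2/\hat w_j^2]\big)^{1/4}\big(\mathbb E\hat w_j^{2/3}\big)^{3/4}\le\big(\mathbb E[\hat\alpha_j^2/\hat w_j^2]\big)^{1/4}\sqrt{w_j}.$$
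So some rescaled realization is at least as good as $g$. ∎

### B.3 Proof of Theorem 2

We first give two lemmas. One builds valid instances, and the other handles uneven budgets.

**Lemma 1 (Product instances).** *Let $\psi\ge0$ be a nonconstant function on a finite probability space $\Omega$, with $\mathbb E\psi\cdot\max\psi\le1$. On the product space $\Omega^k$, put $\psi_i(x)=\psi(x_i)-\mathbb E\psi$, and let $\lambda=\operatorname{Var}\psi$. There is an instance with the product marginal on which every encoder of width $k$ satisfies*
$$|\mu|^2+M(f)\le\mathrm{Al}(f)\le M(f)+(1+\lambda^2\sqrt k)\|\Sigma\|_F,\qquad M(f):=\sum_{i,j}\langle\psi_i,f_j\rangle^2.$$

*Proof.* Let $c_1,\dots,c_k$ be independent centered variables with the two values $1/\mathbb E\psi$ and $-\mathbb E\psi$. They have variance one. Define
$$\mathcal P(x|c)=\mathcal P(x)\prod_i(1+c_i\psi_i(x)).$$
Each factor is non-negative by the hypotheses, and has mean one over $x_i$ and over $c_i$. So this is an instance with marginal $\mathcal P$, and
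$$\frac{\mathcal P(x,x')}{\mathcal P(x)\mathcal P(x')}=\prod_i\big(1+\psi_i(x)\psi_i(x')\big).$$
The orthogonal functions $\prod_{i\in S}\psi_i$ are eigenfunctions of $A$ with eigenvalues $\lambda^{|S|}$, and $A$ vanishes on their orthogonal complement. The terms with $|S|=0$ and $|S|=1$ contribute $|\mu|^2$ and $M(f)$. Since $\lambda\le1$, the rest contribute at most $\lambda^2\operatorname{tr}\Sigma$. Apply Eq. (3). ∎

**Lemma 2.** *Let $r\in[r_0,1)$, $y>0$ and $z=\sqrt{2r-1+2(1-r)y}$. For all $a,b\ge0$,*
$$(ra+b)^2\le r(1+r)\Big[b^2+z\Big(a^2+\frac{1-r}{ry}\,b^2\Big)\Big].$$

*Proof.* By Cauchy–Schwarz, it suffices to show
$$\frac rz+\frac{y}{ry+(1-r)z}\le1+r.$$
Subtract the left side from the right and multiply by $2(1-r)z\,(ry+(1-r)z)>0$. Substituting $2(1-r)y=z^2+1-2r$ gives
$$(z^2+1-2r)\big((r^2+r-1)z-r^2\big)+2(1-r)^2z\big((1+r)z-r\big).$$
This polynomial factors as
$$(z-1)^2\big((r^2+r-1)z+r^2(2r-1)\big),$$
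which is non-negative for $r\ge r_0$. ∎

**Step 1: the instance.** Fix $r\in(r_0,1)$ and let $k\to\infty$. All error terms below are uniform over encoders. Put
$$\ell=\log k,\qquad q=\ell/\sqrt k,\qquad\kappa=(rk)^{1/4}.$$
Let $x_i=(\xi_i,\zeta_i)$ be a pair of independent bits with means $1/k$ and $q$, and set
$$\psi(\xi,\zeta)=\sqrt q\,\big(r\sqrt k\,\xi+\kappa\zeta\big).$$
Then $\mathbb E\psi\cdot\max\psi=O(\ell^2k^{-1/4})$, so Lemma 1 applies for large $k$. Also $\lambda\le q(1+\ell)$, so $\lambda^2\sqrt k=o(1)$.

**Step 2: a dense encoder.** Take $f_i=\sqrt k\,\xi_i+\zeta_i/(\kappa q)$. These features are independent. Since $\kappa^2q=\sqrt r\,\ell\to\infty$,
$$\mathbb Ef_i=\frac{1+o(1)}\kappa,\qquad\|f_i\|^2=1+o(1),\qquad\langle\psi_i,f_i\rangle=\sqrt q\,(1+r+o(1)).$$
Thus $\mathrm{Al}(f)\ge\ell\sqrt k\,(1+r+o(1))^2$ and $\|\Sigma\|_F^2=k(1+1/r+o(1))$. By Eq. (2),
$$G_k\ge\big(r(1+r)^3-o(1)\big)\ell^2. \tag{5}$$

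**Step 3: one arbitrary feature.** Now let $f\ge0$ be any randomized encoder with $\sum_j\pi_j\le\tau(r)\sqrt k$. Discard features that vanish almost surely. Fix $j$ and put
$$N_j=q^{-1/2}\Big(\sum_i\langle\psi_i,f_j\rangle^2\Big)^{1/2}.$$
For a suitable unit vector $u$, we have $N_j=\langle rW+\kappa Y,f_j\rangle$, where
$$W=\sqrt k\sum_iu_i(\xi_i-1/k),\qquad Y=\sum_iu_i(\zeta_i-q).$$
Here $W$ and $Y$ are independent, $\mathbb EW^2\le1$ and $\mathbb EY^2\le q$.

Let $\eta=\ell^{-1/2}$ and $V=\{Y>\eta\}$, and define
$$a_j=\|f_j\mathbf 1_{V^c}\|,\qquad b_j=\kappa\,\mathbb E[f_j\mathbf 1_V].$$
Independence and Chebyshev's inequality give $\|W\mathbf 1_V\|^2\le q/\eta^2$. Hence
$$\langle W,f_j\rangle\le a_j+o(1)\|f_j\|.$$

To treat $Y$, take $\theta=\log(1/q)\ge1$. For $|u_i|\le1$, the power series gives $e^{\theta u_i}-1-\theta u_i\le u_i^2e^\theta$. Therefore
$$\mathbb Ee^{\theta Y}\le\exp\Big(q\sum_i(e^{\theta u_i}-1-\theta u_i)\Big)\le e.$$
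Since $w_+^2\le e^{\theta w}$ for real $w$, it follows that
$$\kappa^2\,\mathbb E(Y-1-\eta)_+^2\le e\kappa^2q^{1+\eta}\le e\,\ell q^\eta=o(1).$$
Pointwise, $Y\le\eta+\mathbf 1_V+(Y-1-\eta)_+$. Multiply by $\kappa f_j\ge0$, take expectations, and add the bound for $W$. This yields
$$N_j\le ra_j+b_j+o(1)\big(k^{1/4}\mu_j+\|f_j\|\big). \tag{6}$$

**Step 4: summing over features.** Put $y_j=\pi_j\sqrt k/\tau(r)$, and define $z_j$ from $y_j$ as in Lemma 2. The budget gives $\sum_jy_j\le k$, and hence $\sum_jz_j^2\le k$. Also $z_j=O(k^{1/4})$, because $\pi_j\le1$.

By Cauchy–Schwarz on the support of $f_j$,
$$\|f_j\|^2\ge a_j^2+\frac{b_j^2}{\kappa^2\pi_j}=a_j^2+\frac{1-r}{ry_j}\,b_j^2.$$
Apply Lemma 2, using $b_j\le\kappa\mu_j$ and $\|f_j\|^2=\mu_j^2+v_j$. Then apply Cauchy–Schwarz with Eq. (3):
$$\begin{aligned}\sum_j(ra_j+b_j)^2&\le r(1+r)\Big[\big(\sqrt{rk}+O(k^{1/4})\big)|\mu|^2+\sum_jz_jv_j\Big]\\&\le\big(r(1+r)^{3/2}+o(1)\big)\sqrt k\,\|\Sigma\|_F.\end{aligned}$$

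By Eq. (3), the vector of error terms in Eq. (6) has Euclidean norm $o(1)\,k^{1/4}\|\Sigma\|_F^{1/2}$. So the last bound also holds for $\sum_jN_j^2=M(f)/q$. Since $q\sqrt k=\ell\to\infty$, Lemma 1 gives
$$\mathrm{Al}(f)\le\big(r(1+r)^{3/2}+o(1)\big)\,\ell\,\|\Sigma\|_F .$$
By Eq. (2),
$$-\mathcal L(f)\le\big(r^2(1+r)^3+o(1)\big)\ell^2. \tag{7}$$

Dividing Eq. (7) by Eq. (5) shows that the upper limit in the theorem is at most $r$. Theorem 1 gives the matching lower limit, since $\tau$ is continuous and increasing.

Finally, $\lceil\tau(r)\sqrt k\rceil$ active features suffice for the fraction $r$. For each $r'\in(r_0,r)$, the budget $\lfloor\tau(r')\sqrt k\rfloor$ fails for large $k$. Letting $r'\uparrow r$ gives the formula for the least budget. ∎

### B.4 Proof of Theorem 3

The lower bound follows from Theorem 1 with $r=s/(s+2\sqrt k)$, because $\tau(r)\le2r/(1-r)=s/\sqrt k$. The upper bound uses a standard estimate.

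**Lemma 3.** *Suppose $\mathbb EZ^4\le K$ for every unit vector $Z$ in a subspace $H\subseteq L^2(\mathcal P)$. Let $\Pi_H$ be the orthogonal projection onto $H$. Every $s$-sparse encoder, signed or not, satisfies*
$$\sum_j\|\Pi_Hf_j\|^2\le\sqrt{Ks}\,\|\Sigma\|_F .$$

*Proof.* For unit $Z\in H$, we have $\langle Z,f_j\rangle^2\le\Sigma_{jj}\,\mathbb E[Z^2\mathbf 1_{f_j\ne0}]\le\Sigma_{jj}\sqrt{K\pi_j}$. Maximize over $Z$, sum over $j$, and use Cauchy–Schwarz. ∎

For independent standardized variables $\chi_i$ and a unit vector $u$,
$$\mathbb E\Big(\sum_iu_i\chi_i\Big)^4=3+\sum_iu_i^4(\mathbb E\chi_i^4-3). \tag{8}$$

Let the $x_i$ be bits of mean $q\le1/2$. Put $\lambda=k^{-1/4}$ and $\psi(x_i)=\sqrt{\lambda/(q(1-q))}\,x_i$. Lemma 1 applies, since $\lambda/(1-q)\le1$ for $k\ge16$. Let $H$ be the span of the standardized bits $\chi_i$. Then $M(f)=\lambda\sum_j\|\Pi_Hf_j\|^2$, so every $s$-sparse encoder satisfies
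$$-\mathcal L(f)\le\big(2+k^{-1/4}\sqrt{Ks}\big)^2. \tag{9}$$

Choose $q=k^{-1/2}$. Then $\mathbb E\chi_i^4=\frac1{q(1-q)}-3\le\sqrt k$, so Eq. (8) permits $K=\sqrt k$. This gives $G_{k,s}\le(2+\sqrt s)^2$.

The encoder $f_i=x_i/\sqrt q$ has $\mathrm{Al}(f)\ge k(q+\lambda(1-q))\ge k\lambda$ and $\|\Sigma\|_F^2\le k+k^2q^2=2k$. Hence $G_k\ge\sqrt k/2$. ∎

### B.5 Proof of Theorem 4

**Upper bound.** Apply the sampling procedure, with any $\beta\in(0,1]$, to the exact factorization $\phi$. Write $G=G_k=d^2+\sigma^2$. The matrix $\Sigma_\phi$ has non-negative entries and the same nonzero spectrum as $\bar A$. Hence $|R|\le|\Sigma_\phi\mathbf 1|\le\sqrt k$.

The right side of Eq. (4) is therefore at most $\beta(\sqrt G+\beta/t)^2$, while $\mathbb E_T\mathrm{Al}(h)=\beta G$. Optimizing a common scale for all $T$ gives
$$\frac G{G_{k,s}}\le\frac1\beta\Big(1+\frac{\beta}{t\sqrt G}\Big)^2.$$
There are three cases.

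- If $t\ge1$, take $\beta=1$. The ratio is at most $1+3/t$.
- If $t<1$ and $G\ge t^{-2/3}$, take $\beta=t^{2/3}$. The ratio is at most $4t^{-2/3}$.
- If $t<1$ and $G<t^{-2/3}$, a constant feature gives $G_{k,s}\ge1$. The ratio is at most $t^{-2/3}$.

**The hard family.** Fix $n\le k$ and $p\in[0,1/2]$, and let $c$ be uniform on $[k]$. With probability $p$, the view is a special symbol that reveals $c$. Otherwise it is a word in $[k]^n$, with $c$ at a uniformly random position and independent uniform letters elsewhere.

The words are uniformly distributed, and the posterior of a word is its vector of letter frequencies. In particular, the constant words make the instance identifiable.

Write $(Uu)(x)=\mathbb E[u(c)|x]$, so that $A=UU^*$. For centered $u$, the function $Uu$ is centered and
$$\|Uu\|^2=\lambda\,\mathbb Eu^2,\qquad\lambda=p+(1-p)/n.$$
Let $H$ be the $(k-1)$-dimensional space of these functions. Since $\phi$ factorizes $\bar A$ exactly, we obtain
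$$\mathrm{Al}(f)=|\mu|^2+\lambda\sum_j\|\Pi_Hf_j\|^2,\qquad G_k=1+(k-1)\lambda^2.$$

Let $\mathbb E'$ denote expectation conditioned on the view being a word. On words, a unit vector $Z\in H$ equals $Y/\sqrt{n\lambda}$, where $Y=n^{-1/2}\sum_lu(x_l)$ for a standardized $u$. Since $\mathbb Eu^4\le k$, Eq. (8) gives
$$\mathbb E'Y=0,\qquad\mathbb E'Y^2=1,\qquad\mathbb E'Y^4\le4k/n. \tag{10}$$

**Small budgets.** Take $p=0$ and $n=\lceil(sk)^{1/3}\rceil$. By Lemma 3, every $s$-sparse encoder has
$$\mathrm{Al}(f)\le\big(1+2\sqrt{sk/n^3}\big)\|\Sigma\|_F\le3\|\Sigma\|_F .$$
Thus $G_{k,s}\le9$, whereas $G_k\ge k/n^2\ge t^{-2/3}/4$. Therefore
$$1/\rho_{\rm id}(k,s)\ge t^{-2/3}/36. \tag{11}$$

**All budgets.** Take $p=k^{-1/2}$ and $n=\max\{128s,\lceil\sqrt k\rceil\}\le k$. Then $k^{-1/2}\le\lambda\le2k^{-1/2}\le1/16$ and $G_k\le5$.

In an $s$-sparse encoder, at least $k/2$ features satisfy $\mathbb E'\mathbf 1_{f_j\ne0}\le2s/k\le n/(64k)$. Fix one of them. For every real $w$, Eq. (10) and Minkowski's inequality give
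$$\mathbb E'(Y-w)^4\le16(k/n)(1+w^2)^2 .$$
By Cauchy–Schwarz, $\mathbb E'[(Y-w)^2\mathbf 1_{f_j\ne0}]\le(1+w^2)/2$. Hence $\mathbb E'[(Y-w)^2\mathbf 1_{f_j=0}]\ge1/2$.

Let $S$ be the event that the view is a word and $f_j=0$. Replace $Z$ on $S$ by its conditional mean on $S$. The result is centered and has the same inner product with $f_j$. Its squared norm is at most $1-\frac{1-p}{2n\lambda}\le1-\frac1{4n\lambda}$. Since $Z$ was arbitrary,
$$\lambda\|\Pi_Hf_j\|^2\le\Big(\lambda-\frac1{4n}\Big)v_j.$$
For the remaining features, the left side is at most $\lambda v_j$.

Since $\lambda\ge\frac1{4n}$, we have $(\lambda-\frac1{4n})^2\le\lambda^2-\frac\lambda{4n}$. Cauchy–Schwarz and Eqs. (2)–(3) then give $G_{k,s}\le1+k\lambda^2-\frac{k\lambda}{8n}$. Thus
$$G_k-G_{k,s}\ge\lambda\Big(\frac k{8n}-\lambda\Big)\ge\frac{\sqrt k}{16n}.$$
Dividing by $G_{k,s}\le5$ gives $1/\rho_{\rm id}(k,s)-1\ge\min\{1,t^{-1}\}/10240$. This proves the lower bound when $t$ exceeds a small absolute constant, and Eq. (11) covers smaller $t$. ∎

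### B.6 Proof of Theorem 5

**(a)** Use the instance of Appendix B.4 with $q=1/2$. The encoder $f_i=\sqrt\lambda\,\chi_i$ has gain $k\lambda^2=\sqrt k$. Eq. (8) permits $K=3$, so Eq. (9) bounds the gain of every signed $s$-sparse encoder by $8+6s/\sqrt k$.

**(b)** Let $x$ be uniform on $\{\pm1\}^{k/2}$. Its caption is $(i,x_i)$ for a uniform index $i$, and the $k$ possible captions $(i,b)$ serve as latent classes. The joint density relative to the product of the marginals is $1+bx_i$. So the gain equals
$$2-\mathbb E\big(1+bx_i-f_V(x)^\top f_L(i,b)\big)^2,$$
where $x,i,b$ are independent and uniform. The choice $f_V(x)=(1+bx_i)_{(i,b)}$ with one-hot $f_L$ gives gain $2$.

Now let $f_V$ be $s$-sparse. By convexity, we may assume that $f_L$ is deterministic. Let $D$ have rows $\frac12(f_L(i,1)-f_L(i,-1))^\top$. Keeping only the part of the residual that is odd in $b$, the expected squared residual is at least
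$$\frac2k\,\mathbb E|x-Df_V(x)|^2\ge1-\frac2k\,\mathbb E\max_{|T|=s}|\Pi_Tx|^2.$$
Here $\Pi_T$ projects onto the span of the columns of $D$ indexed by $T$.

For a standard Gaussian vector $\gamma$, the inequality $\cosh w\le e^{w^2/2}$ gives
$$\mathbb E_xe^{|\Pi_Tx|^2/4}=\mathbb E_\gamma\mathbb E_xe^{x^\top\Pi_T\gamma/\sqrt2}\le\mathbb E_\gamma e^{|\Pi_T\gamma|^2/4}\le2^{s/2}.$$
By Jensen's inequality,
$$\mathbb E\max_{|T|=s}|\Pi_Tx|^2\le4\log\Big(\tbinom ks2^{s/2}\Big)\le4s\log\frac{4k}s.$$
The gain is therefore at most $1+\frac{8s}k\log\frac{4k}s$. ∎
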